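\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hg}{\hat g}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Rel}{\mathrm{Rel}}

\title{\bf Approximate pure Nash equilibria in congestion games:\\ polynomial time beyond polynomial latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known general algorithms for approximate pure Nash equilibria in non-symmetric congestion games have running-time bounds that grow polynomially with the ratio between the largest and the smallest latency of a resource. For $n$ players and latencies of degree $d$, this ratio can be $n^d$. We remove this dependence. In any unweighted game with $m$ resources whose non-decreasing latencies satisfy the smoothness condition of Ravindran Vijayalakshmi and Skopalik with parameter $\lambda$, we compute a $(1+\eps)\lambda$-approximate equilibrium with $O(mn^7/\eps^4)$ moves. When best responses can be computed efficiently, this gives $O(1)$-approximate equilibria in polynomial time for latencies with $f(x+\lceil\sqrt x\,\rceil)=O(f(x))$, such as $e^{\sqrt x}$. For polynomials with non-negative coefficients, the running time becomes polynomial in the degree as well. For constant degree, a variant also leaves all but an arbitrarily small constant fraction of the players within a factor $1+\eps$ of a best response.

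We show that growth $e^{\sqrt x}$ is nearly the limit. Unless {\sc Sink-of-Verifiable-Line} can be solved in quasi-polynomial time, no constant factor is achievable in polynomial time for the multiples of any fixed latency function that is both $e^{\omega(\sqrt{x\log x})}$ and $e^{O(x)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Every congestion game has a pure Nash equilibrium \cite{R73}, but finding one is {\sf PLS}-complete \cite{FPT04}, even when the latencies are linear \cite{ARV08}. It is therefore natural to ask for a $\rho$-approximate equilibrium, a state in which no player can reduce her cost by a factor larger than $\rho$. Whether such a state can be found efficiently depends on the latency functions. Caragiannis, Fanelli, Gravin, and Skopalik \cite{CFGS11} proved that a constant $\rho$ is achievable for polynomials of constant degree with non-negative coefficients. In this paper we extend their theorem to latencies that grow much faster, and we give evidence that the extension reaches almost the fastest growth possible.

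\medskip\noindent{\bf Problem statement and related work.}
In a congestion game, each of $n$ players selects a set of resources from her own list of strategies. The latency $f_e$ of a resource $e$ is a non-decreasing function of its number of users, and a player pays the sum of the latencies of her resources. For unrestricted latencies, Skopalik and V\"ocking \cite{SV08} showed that finding a $\rho$-approximate equilibrium is {\sf PLS}-complete for every polynomial-time computable $\rho$. For symmetric games with bounded jumps, meaning $f_e(x+1)=O(f_e(x))$, Chien and Sinclair \cite{CS07} obtain the factor $1+\eps$.

For non-symmetric games, the algorithm of \cite{CFGS11} achieves the factor $2+O(n^{-\psi})$ for linear latencies and $d^{O(d)}$ for degree $d$. It uses $O(n^{5\psi+3d+3})$ moves, where $\psi>0$ is a constant. Feldotto et al.\ \cite{FGS14} sharpened its guarantee, and the method was adapted to weighted players in \cite{CFGS15,GNS22}. The best published guarantees that we know for unweighted games are due to Ravindran Vijayalakshmi and Skopalik \cite{RS20}. They let some players respond to modified latencies, which we call {\em surrogates}, and obtain the factor $(1+\eps)\lambda$, where $\lambda$ is the value of a linear program. For $d=1,\ldots,5$ they report $\lambda\approx1.61$, $3.35$, $8.60$, $27.46$, and $98.14$. Their result applies to general latencies, but their bound on the number of moves is polynomial in $\lambda$ and in
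\[
\Delta=\max_e f_e(n)/f_e(1).
\]
Thus, the bounds of \cite{CFGS11,RS20} are exponential in the degree, and they give no polynomial-time algorithm for latencies of superpolynomial growth.

\medskip\noindent{\bf Our contribution.}
Our main result (Theorem \ref{thm:main}) achieves the factor $(1+\eps)\lambda$ with $O(mn^7/\eps^4)$ moves in every game with $m$ resources for which $\lambda$ is finite. This bound does not depend on the latency functions. If best responses can be computed in polynomial time, we obtain the following.
\begin{itemize}
\item Constant-factor approximate equilibria can be computed in polynomial time whenever the latencies satisfy $f(x+\lceil\sqrt x\,\rceil)\le Cf(x)$ for a constant $C$. This covers $x^{\log x}$, $e^{\sqrt x}$, and every log-concave latency function that is $e^{O(\sqrt x)}$.
\item For polynomials with non-negative coefficients, the degree $d$ may be part of the input. The running time is polynomial in $d$, and the factor is at most $\big((1+o(1))\frac{d}{e\ln d}\big)^d$.
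\item For constant degree, all but an arbitrarily small constant fraction of the players can be brought within a factor $1+\eps$ of a best response, while the others keep the factor $(1+\eps)\lambda$ (Theorem \ref{thm:most}). We do not improve the five worst-case values listed above.
\end{itemize}
We complement the first item with a conditional lower bound (Theorem \ref{thm:hard}). Let $f$ be both $e^{\omega(\sqrt{x\log x})}$ and $e^{O(x)}$. Unless {\sc Sink-of-Verifiable-Line} has a quasi-polynomial-time algorithm, no constant factor can be achieved in polynomial time for games whose latencies are multiples of $f$. Under this assumption, the multiples of $\lceil e^{x^c}\rceil$, for $0<c\le1$, admit a polynomial-time constant-factor algorithm if and only if $c\le1/2$.

We take from \cite{CFGS11} the plan of treating the players in phases of decreasing cost with two kinds of moves, and we take the surrogates from \cite{RS20}. Three changes remove the dependence on $\Delta$ and $\lambda$. First, we classify the players by their current costs and not by blocks fixed in advance. Second, we perturb the surrogates so that the smoothness inequality also bounds how much cheaper a deviation becomes when other players leave. Third, we cap the difference between surrogate and true latency in each phase. Both kinds of moves then decrease a single potential, which stays close to Rosenthal's.

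\medskip\noindent{\bf Roadmap.}
Section \ref{sec:prelim} introduces surrogates. Section \ref{sec:alg} presents the algorithm and Section \ref{sec:analysis} analyzes it. Section \ref{sec:open} states the lower bound and some open problems. The remaining proofs are in the two appendices.

\section{Definitions and preliminaries}\label{sec:prelim}

A {\em congestion game} has $n$ players and a set $E$ of $m$ resources. Player $u$ has a set $\Sigma_u$ of strategies, each a non-empty subset of $E$. Resource $e$ has a non-negative, non-decreasing latency function $f_e$, given by the rational numbers $f_e(1),\ldots,f_e(n)$. A {\em state} $S$ specifies a strategy $s_u$ for each player, and $n_e(S)$ is the number of players using $e$. The cost of $u$ is $c_u(S)=\sum_{e\in s_u}f_e(n_e(S))$. She has a {\em $\rho$-move} if $c_u(S)>\rho\,c_u(S_{-u},s)$ for some $s\in\Sigma_u$. A state in which nobody has a $\rho$-move is a {\em $\rho$-approximate equilibrium}.

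We access the strategies through a {\em best-response oracle}. Given non-negative weights on the resources, it returns a strategy of minimum weight in $\Sigma_u$. It runs in polynomial time for explicit strategy lists and for network games. The {\em optimistic cost} of $u$ is $\ell_u=\min_{s\in\Sigma_u}\sum_{e\in s}f_e(1)$.

For a function $f$ we write $f[z,r]=\sum_{j=1}^rf(z+j)$. Rosenthal's potential is $\Phi(S)=\sum_ef_e[0,n_e(S)]$. A deviation changes it by exactly the change in the cost of the deviating player. For a set $U$ of players, let $\Phi_U(S)\ge0$ be the amount by which the potential drops if the players of $U$ are deleted from $S$. The following fact is from \cite{CFGS11}.

\begin{claim}\label{claim:last}
Consider a sequence of deviations that ends in a state $T$. Let $U$ be the set of players who deviate, and let $c(u)$ be the cost of $u$ immediately after her last deviation. Then $\Phi_U(T)\le\sum_{u\in U}c(u)$.
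\end{claim}

The next definition is the strong smoothness condition of \cite{RS20}. One should think of $z$ players who stay on a resource, $r$ who leave it, and $a$ who arrive.

\begin{dfn}\label{def:sur}
Let $\lambda\ge1$. A function $g:\{1,\ldots,n\}\to\mathbb R$ is a {\em $\lambda$-surrogate} of $f$ if
\begin{equation}\label{eq:sur}
f[z,r]+a\,g(z+r+1)-r\,g(z+r)\le\lambda f[z,a]
\end{equation}
for all integers $z,r,a\ge0$ with $z+r+a\le n$. Terms with coefficient zero are omitted.
\end{dfn}

Minimizing $\lambda$ subject to \eqref{eq:sur} is a linear program with $O(n^3)$ constraints. Hence optimal surrogates can be computed in polynomial time whenever surrogates exist. For fixed $\lambda$, the condition is preserved under non-negative linear combinations of pairs $(f,g)$. The next two lemmas give bounds on $\lambda$ that do not depend on $n$.

\begin{lemma}\label{lem:poly}
Every polynomial of degree at most $d$ with non-negative coefficients has a $\lambda_d$-surrogate, where $\lambda_d$ depends only on $d$ and $\lambda_d\le\big((1+o(1))\frac d{e\ln d}\big)^d$ as $d\to\infty$.
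\end{lemma}

\begin{lemma}\label{lem:sqrt}
For every $C$ there is a $\lambda$ such that every latency function satisfying $f(x+\lceil\sqrt x\,\rceil)\le Cf(x)$ for all integers $x\ge1$ has a $\lambda$-surrogate.
\end{lemma}

Our analysis needs some slack in \eqref{eq:sur} on every resource that a player leaves. A small perturbation of any surrogate provides it.

\begin{lemma}\label{lem:slack}
Let $g$ be a $\lambda$-surrogate of $f$, let $0<\eps\le1$, and put $\mu=(1+2\eps)\lambda$. Define
\[
\hg(x)=\Big(1+\eps\,\frac{n+1-x}n\Big)g(x)+\eps\lambda f(1),\qquad
\hg^+(x)=\max\{\hg(x),\hg(\min\{x+1,n\})\}.
\]
Then $f\le\hg\le\mu f$ and $\hg\le\mu\,n!\,f(1)$. Moreover, for $z,r,a$ as in Definition \ref{def:sur} and $x=z+r$,
\begin{equation}\label{eq:slack}
f[z,r]+a\,\hg(x+1)-r\,\hg(x)+\min\{r,1\}\,\frac{\eps}{3n^2}\,\hg^+(x)\le\mu f[z,a].
\end{equation}
\end{lemma}

\section{The algorithm}\label{sec:alg}

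The input is a game, a $\lambda$-surrogate for each latency function, and $\eps\in(0,1/10]$. Let $\mu$ and $\hg_e$ be as in Lemma \ref{lem:slack}, and put $p=(1+\eps)\mu$. There are two further parameters, $R\ge1$ and $\delta_0\ge\mu\sum_ef_e(n)$. Except in Theorem \ref{thm:most}, both take their smallest allowed values.

Phase $i\ge1$ works with three scales $B_i>b_i>\delta_i$, defined by
\[
B_i=\frac{\delta_{i-1}}\mu,\qquad b_i=\frac{B_i}{2Rm},\qquad\delta_i=\frac{\eps^3b_i}{21n^3}.
\]
During this phase, the {\em perceived latency} of resource $e$ is
\[
h_e(x)=\min\{\hg_e(x),\,f_e(x)+b_i\}.
\]
The {\em perceived cost} $\tilde c_u(S)$ is the cost of $u$ under these latencies. Note that $c_u\le\tilde c_u\le\min\{\mu c_u,\,c_u+mb_i\}$. Two kinds of moves from a state $S$ are allowed.
\begin{itemize}
\item In a {\em light move}, $u$ switches to a strategy of minimum perceived cost $y$. This is allowed if $y\le B_i$ and $y<\tilde c_u(S)-\delta_i$.
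\item In a {\em heavy move}, $u$ switches to a strategy of minimum true cost $c$. This is allowed if $b_i<c<c_u(S)/p$.
\end{itemize}
Each player is {\em active} until the algorithm freezes her, and she never moves afterwards.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm 1.}
\begin{enumerate}
\item Assign to each player $u$ a strategy that attains $\ell_u$. Freeze the players with $\ell_u=0$.
\item For $i=1,2,\ldots$, as long as there are active players, execute phase $i$:
\begin{enumerate}
\item while some active player has a light or a heavy move, perform one such move;
\item freeze every active player whose perceived cost is at least $b_i$.
\end{enumerate}
\item Output the current state.
\end{enumerate}
\end{minipage}}
\end{center}

By Lemma \ref{lem:slack}, a resource with $f_e(1)=0$ has latency zero at every load. The players frozen in step 1 therefore always have cost zero, and their incentives need no further attention.

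\section{Analysis of the algorithm}\label{sec:analysis}

We now prove the main result.

\begin{theorem}\label{thm:main}
Consider a congestion game with $n$ players and $m$ resources whose latency functions have $\lambda$-surrogates, and let $0<\eps\le1/10$. Algorithm 1 computes a $(1+8\eps)\lambda$-approximate equilibrium with $O(mn^7/\eps^4)$ moves. Given a best-response oracle, its running time is polynomial in the input length and $1/\eps$.
\end{theorem}

\begin{proof}
We allow arbitrary $R$ and $\delta_0$ for later use. Let $S^0$ be the initial state and $S^i$ the state at the end of phase $i$. Lemma \ref{lem:cert} shows that, starting from $S^i$, the active players can release little more than $\mu$ times the potential that they add. Lemma \ref{lem:key} deduces that all moves of the next phase lead to cheap strategies. Lemmas \ref{lem:time} and \ref{lem:approx} then give the number of moves and the approximation guarantee.

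For states $S$ and $T$, let $z_e$ count the players who use $e$ in both, $r_e$ those who use it only in $S$, and $a_e$ those who use it only in $T$. Define
\[
\In(S,T)=\sum_ef_e[z_e,a_e],\qquad\Rel(S,T)=\sum_{e:\,r_e\ge1}\hg^+_e(n_e(S)).
\]
For a player who keeps her strategy, the first quantity bounds the increase of her cost, and the second bounds the decrease in the cost of any of her deviations. If $S$ and $T$ differ only on a set $U$ of players, then $\In(S,T)\le\Phi_U(T)$.

\begin{lemma}\label{lem:cert}
Let $i\ge0$ and $S=S^i$. If $T$ differs from $S$ only on players who are still active after phase $i$, then
\[
\Phi(S)-\Phi(T)+\frac\eps{3n^2}\Rel(S,T)\le(\mu-1)\In(S,T)+n\delta_i .
\]
In particular, $\frac\eps{3n^2}\Rel(S,T)\le\mu\,\In(S,T)+n\delta_i$.
\end{lemma}

\begin{proof}
We claim that no active player can gain more than $\delta_i$ at $S$ when costs are measured with the functions $\hg_e$. For $i=0$, all such costs are at most $\delta_0$. For $i\ge1$, an active player has perceived cost below $b_i$ and has no light move. So she cannot reduce her perceived cost by more than $\delta_i$. On her own resources the perceived latency is below $b_i$ and hence equals $\hg_e$, while $h_e\le\hg_e$ everywhere. This proves the claim.

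Apply the claim to each player's deviation to her strategy in $T$, cancel the resources common to her two strategies, and sum over the players. With $x_e=n_e(S)$ we get
\[
\sum_e\big(r_e\hg_e(x_e)-a_e\hg_e(x_e+1)\big)\le n\delta_i .
\]
Adding \eqref{eq:slack} for all resources yields
\[
\sum_ef_e[z_e,r_e]+\frac\eps{3n^2}\Rel(S,T)\le\mu\,\In(S,T)+n\delta_i .
\]
Both statements follow, since $\Phi(S)-\Phi(T)=\sum_ef_e[z_e,r_e]-\In(S,T)$.
\end{proof}

Fix a phase $i$ and let $H(S)=\sum_eh_e[0,n_e(S)]$ be the potential of the perceived latencies. Then
\begin{equation}\label{eq:close}
\Phi\le H\le\Phi+nmb_i .
\end{equation}
A light move decreases $H$ by more than $\delta_i$. A heavy move to a strategy of true cost $c$ decreases $H$ by more than $(p-\mu)c\ge\eps b_i\ge\delta_i$, and also by more than $(p-1)c-mb_i$. The next lemma is the key step. Its bound involves neither $\lambda$ nor $\Delta$.

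\begin{lemma}\label{lem:key}
Consider any moment of phase $i$. Let $U$ be the set of players who have moved so far in this phase, and let $c(u)$ be the true cost of $u$ immediately after her latest move. Then $\sum_{u\in U}c(u)\le3nB_i/\eps$.
\end{lemma}

\begin{proof}
Let $S=S^{i-1}$, let $T$ be the current state, and put $Y=\sum_{u\in U}c(u)$. If the latest move of $u$ was light, then $c(u)\le B_i$. If it was heavy, it decreased $H$ by at least $(p-1)c(u)-mb_i$. Since every move decreases $H$,
\[
(p-1)Y\le(p-1)nB_i+nmb_i+H(S)-H(T)\le pnB_i+\Phi(S)-\Phi(T).
\]
The second inequality uses \eqref{eq:close} and $2mb_i\le B_i$. Claim \ref{claim:last} gives $\In(S,T)\le Y$. By Lemma \ref{lem:cert} and $\delta_{i-1}=\mu B_i$, we obtain $\Phi(S)-\Phi(T)\le(\mu-1)Y+\mu nB_i$. Hence $(p-\mu)Y\le(p+\mu)nB_i$. As $p=(1+\eps)\mu$, the factor $\mu$ cancels and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:time}
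The algorithm makes $O(Rmn^7/\eps^4)$ moves.
\end{lemma}

\begin{proof}
Cut phase $i$ just before each move that is the first move of its player in this phase. This produces at most $n$ pieces. Let $T$ be the state after the first move of a piece, $T'$ the state at its end, and $U$ the set of players who have moved in the phase up to $T$. The two states differ only on $U$, so $\Phi(T)-\Phi(T')\le\Phi_U(T)$. By \eqref{eq:close}, Claim \ref{claim:last}, and Lemma \ref{lem:key}, we have $H(T)-H(T')\le4nB_i/\eps$. Therefore the phase has at most
\[
n\Big(1+\frac{4nB_i}{\eps\delta_i}\Big)=O(Rmn^5/\eps^4)
\]
moves.

Suppose that $u$ moves for the very first time in phase $i$. Her initial strategy has perceived cost at most $\mu\,n!\,\ell_u$ by Lemma \ref{lem:slack}, and the move gains more than $\delta_i$. Thus $b_{i+1}<\delta_i/\mu<n!\,\ell_u$. The scales shrink by a factor of at least $n$ per phase, so $b_{i+n+1}<\ell_u$. The cost of $u$ is never below $\ell_u$, so she is frozen by the end of phase $i+n+1$. Consequently, at most $n(n+2)$ phases contain a move.
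\end{proof}

\begin{lemma}\label{lem:approx}
Let $T$ be the output. For every phase $i$, both $\In(S^i,T)$ and $\Rel(S^i,T)$ are at most $\eps b_i$. Moreover, $T$ is a $(1+8\eps)\lambda$-approximate equilibrium.
\end{lemma}

\begin{proof}
Put $S=S^i$. The last move of a player is also her last move in some phase. So Claim \ref{claim:last} and Lemma \ref{lem:key} give
\[
\In(S,T)\le\sum_{j>i}\frac{3nB_j}\eps\le\frac{6n\delta_i}{\eps\mu}\le\eps b_i .
\]
Lemma \ref{lem:cert} then gives $\Rel(S,T)\le\frac{3n^2}\eps\cdot\frac{7n\delta_i}\eps=\eps b_i$.

Let $u$ be frozen at the end of phase $i$, and let perceived costs refer to this phase. Her cost can increase only on resources with $a_e\ge1$, so
\begin{equation}\label{eq:up}
c_u(T)\le c_u(S)+\eps b_i .
\end{equation}
Let $s\in\Sigma_u$. The resources of $s$ with $r_e\ge1$ contribute at most $\Rel(S,T)$ to $\tilde c_u(S_{-u},s)$, and hence also to $c_u(S_{-u},s)$. On the other resources the load has not decreased. Therefore
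\begin{equation}\label{eq:down}
c_u(T_{-u},s)\ge\max\Big\{c_u(S_{-u},s)-\eps b_i,\ \frac{\tilde c_u(S_{-u},s)-\eps b_i}\mu\Big\}.
\end{equation}
Let $y$ and $c$ be the minimum perceived cost and the minimum true cost available to $u$ at $S$.

Suppose that $y\le B_i$. Since $u$ has no light move, $\tilde c_u(S_{-u},s)\ge\tilde c_u(S)-\delta_i$. Since she is frozen, $\tilde c_u(S)\ge b_i$. Now \eqref{eq:up} and \eqref{eq:down} give $c_u(T)\le(1+\eps)\tilde c_u(S)$ and $c_u(T_{-u},s)\ge(1-2\eps)\tilde c_u(S)/\mu$.

Suppose that $y>B_i$. Then $c>B_i-mb_i\ge b_i$. Since $u$ has no heavy move, $c_u(S)\le pc$. This time we get $c_u(T)\le(p+\eps)c$ and $c_u(T_{-u},s)\ge(1-\eps)c$.

In both cases $c_u(T)/c_u(T_{-u},s)\le\frac{(1+2\eps)^2}{1-2\eps}\lambda\le(1+8\eps)\lambda$.
\end{proof}

Finally, all players are frozen once $b_i$ falls below the smallest positive optimistic cost. For the default parameters, the total number of phases and the bit lengths of the scales are therefore polynomial in the input length. Finding a move, or establishing that none exists, takes at most $2n$ oracle calls. This proves Theorem \ref{thm:main}.
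\end{proof}

Lemmas \ref{lem:poly} and \ref{lem:sqrt} now give the following.

\begin{corollary}\label{cor:main}
Suppose that best responses can be computed in polynomial time.
\begin{enumerate}
\item[(a)] For every $C$ there is a $\rho$ such that $\rho$-approximate equilibria can be computed in polynomial time in all games whose latencies satisfy $f(x+\lceil\sqrt x\,\rceil)\le Cf(x)$ for all $x\ge1$.
\item[(b)] For polynomial latencies of degree at most $d$ with non-negative coefficients, a $(1+\eps)\lambda_d$-approximate equilibrium can be computed in time polynomial in the input length, $d$, and $1/\eps$.
\end{enumerate}
\end{corollary}

A player whose cost lies well between $mb_i$ and $B_i$ perceives almost her true costs in phase $i$. By enlarging $R$ we can put most players in this position, using the shifting technique of Hochbaum and Maass \cite{HM85}. Below, $\Delta$ is taken over the resources with $f_e(1)>0$.

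\begin{theorem}\label{thm:most}
Under the assumptions of Theorem \ref{thm:main}, and for every integer $L\ge1$, one can compute a $(1+8\eps)\lambda$-approximate equilibrium in which at most $n/L$ players have a $(1+8\eps)$-move. Given a best-response oracle, the running time is $(\lambda\Delta mn/\eps)^{O(L)}$ times a polynomial in the input length. In particular, it is polynomial for constant $L$ and polynomial latencies of constant degree with non-negative coefficients.
\end{theorem}

\section{Discussion and open problems}\label{sec:open}

Corollary \ref{cor:main} allows latencies that grow like $e^{\sqrt x}$. To show that much faster growth is out of reach, we use the problem {\sc Sink-of-Verifiable-Line} (SVL) \cite{AKV04,BPR15}. An instance consists of a word $x_0\in\{0,1\}^N$, an integer $T$ written in binary, and two Boolean circuits. The first circuit defines a sequence of words by mapping $x_i$ to $x_{i+1}$. The second is promised to accept a pair $(i,x)$ with $i\le T$ exactly when $x=x_i$. The task is to find $x_T$. Bitansky, Paneth, and Rosen \cite{BPR15} construct hard instances from subexponentially secure indistinguishability obfuscation and injective one-way functions.

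\begin{theorem}\label{thm:hard}
Fix $\rho\ge1$ and a non-decreasing function $f$ from the positive integers to the positive rationals with $\ln f(x)=\omega(\sqrt{x\ln x})$ and $\ln f(x)=O(x)$. Then SVL reduces, in deterministic quasi-polynomial time, to finding a $\rho$-approximate equilibrium of an explicitly given congestion game in which every latency function is a positive multiple of $f$. Hence the latter problem has no polynomial-time algorithm unless SVL has a quasi-polynomial-time algorithm.
\end{theorem}

The theorem applies to $f(x)=(1+\xi)^x$ for every rational $\xi>0$. So, under the same assumption, the bounded-jump condition of \cite{CS07} yields no constant factor in non-symmetric games, even for a jump constant arbitrarily close to $1$.

Several questions remain. Our results leave a factor $\sqrt{\log x}$ in the exponent between the easy and the hard growth rates. We do not know whether Theorem \ref{thm:hard} can be strengthened to {\sf PLS}-hardness, because our proof uses both the uniqueness of the word $x_i$ and a game of quasi-polynomial size. Our light moves are best responses to perceived latencies, and it would be interesting to obtain a bound independent of the degree using true best responses only. Finally, we leave open whether the worst-case factor of about $1.61$ for linear latencies can be reduced.

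\appendix
\section{Proofs omitted from Sections \ref{sec:prelim} and \ref{sec:analysis}}

\paragraph{Proof of Claim \ref{claim:last}.}
Delete $U$ from $T$ and reinsert its players in the order of their last deviations. The increments of the potential add up to $\Phi_U(T)$. Everyone present when $u$ is reinserted already used her final strategy at the time of the last deviation of $u$. So the increment due to $u$ is at most $c(u)$. \qed

\paragraph{Proof of Lemma \ref{lem:poly}.}
It suffices to treat monomials. A constant is a $1$-surrogate of itself, so let $f(x)=x^d$ with $d\ge1$. Fix $\beta\ge2$, and put $x_*=d/\ln\beta$ and $G=(x_*/e)^d$. Define $g_0(x)=\sup_{y\ge x}y^d\beta^{x-y}$, where $y$ is real. Then $g_0\ge f$ and $g_0(x+1)\le\beta g_0(x)$. Explicitly, $g_0(x)=G\beta^x\le Ge^d$ for $x\le x_*$, and $g_0(x)=x^d$ for $x\ge x_*$.

We take $g=2g_0$ and write $x=z+r$ and $y=z+a$. Since $f[z,r]\le rg_0(x)$, the left side of \eqref{eq:sur} is at most $2ag_0(x+1)-rg_0(x)$. This is non-positive if $r\ge2a\beta$. Otherwise $y\ge1$ and $x+1\le3\beta y$, and there are three cases.
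\begin{itemize}
\item If $x+1\ge x_*$, then $g_0(x+1)\le(3\beta)^dy^d$.
\item If $x+1<x_*$ and $y\ge3$, then $g_0(x+1)\le Gy^d$.
\item If $x+1<x_*$ and $y\le2$, then $g_0(x+1)\le G\beta^{6\beta}$.
\end{itemize}
Also $f[z,a]\ge\int_z^yt^d\,dt\ge ay^d/(d+1)$. Hence \eqref{eq:sur} holds with $\lambda=2(d+1)\max\{(3\beta)^d,G\beta^{6\beta}\}$. For large $d$ choose $\beta=d/\ln^2d$. Then $\beta^{6\beta}=e^{o(d)}$ and $\ln\beta=(1-o(1))\ln d$, which gives the stated bound. \qed

\paragraph{Proof of Lemma \ref{lem:sqrt}.}
Replacing $x$ by $x+\lceil\sqrt x\,\rceil$ increases $\sqrt x$ by at least $1/3$. So there is a $c>0$, depending only on $C$, with $f(y)\le e^{c(1+\sqrt y-\sqrt x)}f(x)$ for all $x\le y$. Let $g(x)=\sup_{y\ge x}f(y)e^{-c(\sqrt y-\sqrt x)}$. Then $g$ is non-decreasing, $f\le g\le e^cf$, and $g(y)\le e^{c(\sqrt y-\sqrt x)}g(x)$ for $x\le y$. In particular,
\[
g(x+1)-g(x)\le c'g(x)/\sqrt x,\qquad\text{where }c'=\tfrac c2e^{c/2}.
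\]
Write $x=z+r$ and $y=z+a$. It suffices to bound $X=g[z,r]+ag(x+1)-rg(x)$ by a constant times $g[z,a]$. This is immediate if $a=0$ or $r=0$, so let $a,r\ge1$. The last $\min\{a,\lceil\sqrt y\,\rceil\}$ terms of $g[z,a]$ are each at least $e^{-c}g(y)$. Thus $\frac a{\sqrt y}g(y)\le e^cg[z,a]$, and it is enough to prove
\[
X\le g[z,a]+2c'e^{c(c'+1)}\frac a{\sqrt y}\,g(y).
\]

If $r<a$, then $g[z,r]+(a-r)g(x+1)\le g[z,a]$. The remaining term is $r(g(x+1)-g(x))\le c'\frac r{\sqrt x}g(x)\le c'\frac a{\sqrt y}g(y)$. If $r\ge a$, then
\[
X\le g[z,a]+c'\frac a{\sqrt y}\,g(x)-\sum_{j=y+1}^x\big(g(x)-g(j)\big).
\]
Put $y'=y+\lceil2c'\sqrt y\,\rceil$. If $g(x)>2g(y')$, then $x>y'$ and the sum is at least $c'\sqrt y\,g(x)$, so $X\le g[z,a]$. Otherwise $g(x)\le2g(y')\le2e^{c(c'+1)}g(y)$, as required. \qed

\paragraph{Proof of Lemma \ref{lem:slack}.}
The choices $(r,a)=(1,0)$ and $(r,a)=(0,1)$ in \eqref{eq:sur} give $f\le g\le\lambda f$. The choice $(z,r,a)=(0,x,1)$ gives
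\begin{equation}\label{eq:jump}
g(x+1)\le\lambda f(1)+x\,g(x)\qquad(1\le x<n).
\end{equation}
By induction, $g(x)\le\lambda\,x!\,f(1)$. The bounds on $\hg$ follow.

Multiply \eqref{eq:sur} by $1+\eps(n-x)/n$, which lies in $[1,1+\eps]$. Using $af(1)\le f[z,a]$, we obtain
\[
f[z,r]+a\,\hg(x+1)-r\,\hg(x)+r\Big(\frac\eps ng(x)+\eps\lambda f(1)\Big)\le\mu f[z,a].
\]
By \eqref{eq:jump}, $\hg^+(x)\le2n\,g(x)+3\lambda f(1)$. This is at most $3n^2/\eps$ times the expression in parentheses, which proves \eqref{eq:slack}. \qed

\paragraph{Proof of Theorem \ref{thm:most}.}
Suppose that $\ell_u$ lies in the interval $I_i=[mb_i/\eps,\,Rmb_i/\Delta]$. In every state, the best response of $u$ has true cost in $[\ell_u,\Delta\ell_u]\subseteq[mb_i/\eps,B_i/2]$. In a phase $j<i$, her minimum perceived cost is at most $\mu B_i\le\delta_j$. She therefore ends that phase with perceived cost at most $2\delta_j<b_j$ and remains active.

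In phase $i$, her minimum perceived cost is at most $B_i/2+mb_i\le B_i$. If $c$ is her best-response cost at $S^i$, then $c_u(S^i)\le c+mb_i+\delta_i\le(1+2\eps)c$. She is frozen at this point, since $\ell_u\ge b_i$. By \eqref{eq:up} and \eqref{eq:down}, she can improve in the output by a factor of at most $(1+3\eps)/(1-\eps)\le1+8\eps$.

Put $Q=42\mu mn^3/\eps^3$, $Z=Q\Delta/\eps$, and $R=Z^L/Q$. Then $b_i/b_{i+1}=Z^L$, and the endpoints of the open gap between $I_{i+1}$ and $I_i$ have ratio $Z$. Choose $\delta_0$ so large that no $\ell_u$ lies above $I_1$. Run the algorithm with each of the starting values $\delta_0Z^j$, for $0\le j<L$. The gaps of different runs are disjoint. So in some run at most $n/L$ optimistic costs lie in a gap, and we return its output. The remaining statements follow from Lemmas \ref{lem:time} and \ref{lem:approx}. \qed

\section{Proof of Theorem \ref{thm:hard}}

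The notation of this appendix is independent of that of Sections \ref{sec:alg} and \ref{sec:analysis}. An {\em equilibrium} means a $\rho$-approximate equilibrium. The game is unweighted, and the {\em scale} of a player refers only to the coefficients of her resources.

As in \cite{SV08}, players of decreasing scales evaluate Boolean circuits and maintain a binary counter. The difficulty is to pass a word from a small scale to a large one. We do this through layers of players whose scales double. Inside a layer, players who follow an encoding of the correct word keep the load of each resource within a quota. Players who cannot follow it choose resources almost independently and sometimes exceed the quota. A similar contrast between coordinated and independent choices underlies the hardness of minimizing social cost \cite{PG21}. Here the players are also ordered by the encoded word, so that removing a tiny set of {\em seeds} forces almost all the others to follow the encoding. Removing the seeds is cheap enough to be done by a layer of half the scale.

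\subsection{Parameters, sensors, and gates}

Normalize $f(1)=1$, and fix an integer $c_0\ge2$ with $f(x)\le c_0^{x-1}$. For even $k$, put $J=\lceil2\sqrt{k\ln k}\,\rceil$ and $a=k/2+J$. The number $a$ is the quota.

\begin{claim}\label{claim:k}
There are arbitrarily large even $k$ with $f(a+J)\ge k^{50}f(a)$.
\end{claim}

\begin{proof}
For every large $x$ there is an even $k\in[x,2x]$ with $a\in\{x-1,x\}$. If the claim fails, then $f(x+\lceil\sqrt{x\ln x}\,\rceil)\le(2x)^{50}f(x)$ for all large $x$. Iterating gives $\ln f(2x)-\ln f(x)=O(\sqrt{x\ln x})$. Hence $\ln f(x)=O(\sqrt{x\ln x})$, a contradiction.
\end{proof}

Fix such a $k$, sufficiently large in terms of $f$ and $\rho$, and define the constants
\[
t=k^7,\quad s=2kt-1,\quad K=k^4,\quad R=4c_0^k,\quad\Theta=Kc_0^K,\quad\delta=se^{-2k^5}.
\]
We may assume that $k>5\rho$, $R>2\rho$, and $2\delta\Theta\le1$. Note that $R\ge f(k)+3$.

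A {\em sensor} of scale $W$ connects a {\em listener} to a set $A$ of at least $K$ other players, some of whose strategies are designated as {\em signalling}. It has one resource for each $K$-subset of $A$, with latency $3^{-c_0}Wf(x)/\binom{|A|}K$. This resource belongs to the signalling strategies of the members of the subset and to specified strategies of the listener. The sensor is {\em quiet} if at most a fraction $1/K$ of $A$ signals, and {\em loud} if at least half of $A$ signals.

\begin{claim}\label{claim:sensor}
A listener who uses the sensor pays at most $W$ for it when it is quiet, and at least $R^4W$ when it is loud. A member of $A$ always pays at most $\Theta W/|A|$ for it.
\end{claim}

\begin{proof}
The listener pays $3^{-c_0}W\,\E f(1+X)$, where $X$ counts the signalling players in a random $K$-subset. In the quiet case $\E\binom Xj\le1/j!$, so $\E c_0^X\le e^{c_0-1}$. In the loud case $X\ge K/4$ with probability at least $1/3$, and $f(K/4)\ge e^{k^2/2}\ge3^{c_0+1}R^4$ for large $k$. A member of $A$ uses at most a fraction $K/|A|$ of the resources, and each has load at most $K+1$.
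\end{proof}

A {\em gate} of scale $W$ is a group of $K$ players with two strategies each. The strategy {\em on} uses the player's own sensor of scale $W$, and these $K$ sensors watch the same signals. The strategy {\em off} uses a private resource of cost $R^2W$. We will ensure that each member pays at most $W$ for signalling to other sensors. In an equilibrium, all members are then on if their sensors are quiet, and all are off if they are loud. A gate has value $1$ if all its members are on and value $0$ if all are off. In these two cases it is {\em pure}. Constants are groups whose members have a single strategy.

A gate that watches the on-strategies of one or two gates has value $0$ if some input is $1$, and value $1$ if all inputs are $0$. So we can build NOT, OR, and AND, and every Boolean circuit is evaluated correctly on pure inputs. An OR with an input $1$ has value $1$, and an AND with an input $0$ has value $0$, whatever the other input is. Consequently, a monotone majority circuit has value $v$ whenever more than half of its inputs have value $v$.

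We also use the purification device of \cite{DFHM22}. Given a gate $G$, let $G'$ watch its on-strategies and let $G''$ watch its off-strategies. At least one of these two gates has value $0$. So at least one of NOT$(G')$ and $G''$ is pure, and both equal $G$ if $G$ is pure. A binary tree of such steps produces any number of {\em copies} of $G$. At most one copy is impure, and all copies equal $G$ if $G$ is pure.

\subsection{An encoding of the words}

Let $L$ be the size of the SVL instance. By repeating the last word, we may assume that the last index is $2^\kappa-1$ and that $x_{z+1}$ is computed from the pair $(z,x_z)$. Let $\eta>0$ be a constant that is sufficiently small in terms of $k$. We write $o(1)$ for quantities that tend to zero with $\eta$ for fixed $k$, uniformly over instances and equilibria. Let $\F$ be a prime field of size between $C\log^3L$ and $2C\log^3L$, where $C$ is sufficiently large in terms of $k$ and $\eta$.

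The next lemma is the standard arithmetization of \cite{BFL91}, with the linearization operator of \cite{Sh92}. We give the proof because we need the solution to be unique.

\begin{lemma}\label{lem:enc}
There are $M,q,D_0=O(\log L)$, affine maps $A_1,\ldots,A_q$ on $\F^M$, and, for each index $z$, a system of polynomial equations of degree at most $D_0$ in $(\zeta,v_1,\ldots,v_q)\in\F^M\times\F^q$, with the following properties. Exactly one function $\pi_z:\F^M\to\F$ satisfies the system for all $\zeta$ with $v_i=\pi_z(A_i\zeta)$. This function has degree at most $D_0$, and its values at $N$ fixed points are the bits of $x_z$. The system can be evaluated in polynomial time given $z$, and $\pi_z$ can be evaluated in polynomial time given $(z,x_z)$.
\end{lemma}

\begin{proof}
Express that the verifier accepts $(z,x)$ by a 3-CNF formula with a unique satisfying assignment, whose first $N$ variables are the bits of $x$. Index the variables by $\{0,1\}^\mu$, with $\mu=O(\log L)$, and put $\nu=3\mu+3$. A clause is a tuple $\xi=(i_1,i_2,i_3,c_1,c_2,c_3)\in\{0,1\}^\nu$. It requires that variable $i_j$ equal $c_j$ for some $j$. Include the clause $(i,i,i,0,1,1)$ for every $i$, and let $\Omega_z$ be the multilinear extension of the indicator of the set of clauses.

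For a function $Q$ on $\F^\nu$, let $\mathcal L_jQ(\xi)=(1-\xi_j)Q(\xi|_{\xi_j=0})+\xi_jQ(\xi|_{\xi_j=1})$. Impose on functions $P,Q_0,\ldots,Q_\nu$ on $\F^\nu$ the identities
\begin{gather*}
P(\xi)=P(i_1,0,\ldots,0),\qquad P=\mathcal L_jP,\qquad Q_j=\mathcal L_jQ_{j-1}\qquad(1\le j\le\nu),\\
Q_0(\xi)=\Omega_z(\xi)\prod_{j=1}^3\big(P(i_j,0,\ldots,0)-c_j\big),\qquad Q_\nu=0 .
\end{gather*}
Here $Q_\nu$ is the multilinear extension of the restriction of $Q_0$ to the Boolean cube. So $P$ must be the multilinear extension of the satisfying assignment. This choice satisfies the identities and determines all $Q_j$, whose degrees are at most $2\nu$.

Combine these functions into one function $\pi(\theta,\xi)$ on $\F^{1+\nu}$ by placing them at $\nu+2$ fixed values of $\theta$. Add the identity which says that $\pi$ is their Lagrange interpolation in $\theta$. All the identities have the required form.
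\end{proof}

Fix $2s+q+1$ distinct field elements, called {\em nodes}. A {\em view} for points $w_1,\ldots,w_s\in\F^M$ consists of a {\em target} $(w'_1,\ldots,w'_s)\in(\F^M)^s$ and vectors $\zeta,y_0,y\in\F^M$ with $y\ne0$. Let $\mathcal C$ be the curve of degree at most $2s+q$ whose values at the nodes are
\[
w_1,\ldots,w_s,\quad w'_1,\ldots,w'_s,\quad A_1\zeta,\ldots,A_q\zeta,\quad y_0 .
\]
We call the first three groups the {\em own}, {\em target}, and {\em test} nodes. Put $V(\alpha,\beta)=\mathcal C(\alpha)+\beta y$.

A {\em label} is a polynomial $\sigma(\alpha,\beta)$ of total degree at most $D=D_0(2s+q)$. Its value at a node $\alpha$ is $\sigma(\alpha,0)$. It is {\em valid} for $z$ if its values at the test nodes satisfy the system of Lemma \ref{lem:enc} at $\zeta$. The {\em true label} is $\pi_z\circ V$, and it is valid.

A {\em probe} is a view together with a pair $(\alpha,\beta)$ in which $\alpha$ is not a node. Its {\em point} is $V(\alpha,\beta)$. If $y_0$ is uniform and everything else is fixed, then the point is uniform. In particular, all points have the same number of probes.

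We use the line--point test, first analyzed in this regime by Arora and Sudan \cite{AS03}, in the form of \cite[Theorem 1.5]{HKSS24}. There is an absolute constant $\vartheta>0$ such that the following holds whenever $\eps>\eps_0>(D/|\F|)^\vartheta$. Suppose that each line of $\F^M$ is assigned a polynomial of degree at most $D$, and that these polynomials agree with a function $\varphi$ at a random point of a random line with probability at least $\eps$. Then $\varphi$ agrees with some $M$-variate polynomial of degree at most $D$ on a fraction at least $\eps-\eps_0$ of $\F^M$. The next lemma follows by the usual list-decoding argument.

\begin{lemma}\label{lem:sound}
Fix $z$ and $w_1,\ldots,w_s$. Suppose that some of the views are each given a valid label $\sigma$ other than the true label. For every $\varphi:\F^M\to\F$, the probability that a uniform probe has a labelled view and satisfies $\sigma(\alpha,\beta)=\varphi(V(\alpha,\beta))$ is at most $4\eta$.
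\end{lemma}

\begin{proof}
List the polynomials of degree at most $D$ that agree with $\varphi$ on a fraction at least $\eta$ of the points. Any two of them agree with each other on a fraction at most $D/|\F|$. By inclusion--exclusion, the list has at most $2/\eta$ members. Let $Z$ be the set on which $\varphi$ equals a listed polynomial. Define $\varphi'$ to be $\varphi$ outside $Z$, and the $(D+1)$-st power of the first coordinate on $Z$. Every polynomial of degree at most $D$ agrees with $\varphi'$ on a fraction less than $\eta+(D+1)/|\F|<2\eta$.

The line $\beta\mapsto V(\alpha,\beta)$ of a uniform probe is uniform, and the label restricts to a polynomial of degree at most $D$ on it. Apply the test to $\varphi'$ and the best polynomial for each line, with $\eps=3\eta$ and $\eps_0=\eta$. It shows that agreement at a point outside $Z$ has probability less than $3\eta$.

Agreement at a point of $Z$ implies $\sigma(\alpha,\beta)=P(V(\alpha,\beta))$ for a listed $P$. Fix $P$. On a view with $\sigma\ne P\circ V$, this has probability at most $2D(2s+q)/|\F|$ by the Schwartz--Zippel lemma. If $\sigma=P\circ V$, then $P\ne\pi_z$ and $P$ satisfies the system at $\zeta$. But a polynomial $P\ne\pi_z$ violates one of the identities, so it satisfies that identity for a fraction at most $D_0D/|\F|$ of the $\zeta$. Summed over the list, these probabilities are at most $\eta$.
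\end{proof}

\subsection{The construction of the game}

Fix $\chi:\F\to\{0,1,*\}$ that equals $1$ on a fraction $p=\frac12-\frac1{2|\F|}$ of the field and $*$ on a fraction $\gamma\in[k^{-13},2k^{-13}]$. A {\em table} is a pair $(\tau_1,\tau_0)\in\F^2$ with $\tau_1\ne0$, read as the function $\tau(v)=\chi(\tau_1v+\tau_0)$. Every table takes the value $0$. For a uniform table and $v\ne v'$,
\begin{equation}\label{eq:hash}
\Pr[\tau(v)=1]=p,\qquad\Pr[\tau(v)=\tau(v')=1]\le p^2,\qquad\Pr[\tau(v)=1,\ \tau(v')=*]\ge p\gamma .
\end{equation}
A {\em literal} is a pair $(w,\tau)$ of a point and a table. Its true value, for the index $z$, is $\tau(\pi_z(w))$.

A string in $\{0,1,*\}^s$ is {\em balanced} if it contains no $*$ and every $t$ consecutive positions contain at most $(\frac12+\frac1k)t$ ones. It is a {\em seed string} if it contains no $*$ and is not balanced. By Hoeffding's inequality, $s$ independent uniform tables map any fixed $s$ field elements to a seed string with probability at most $se^{-2t/k^2}=\delta$.

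\paragraph{Layers.}
A {\em layer} of scale $W$ has one player for each sequence $\Lambda$ of $s$ literals and each view for their points. A label {\em asserts} the string obtained by applying the tables of $\Lambda$ to its values at the own nodes. The player has one strategy for each label that asserts a balanced string. She has one more strategy, {\em retire}, with a private resource of cost $R^2W$.

For $1\le l\le k$, let $I_l=\{(2l-2)t+1,\ldots,(2l-1)t\}$. A {\em clique} consists of
\begin{itemize}
\item a sequence of $s+1$ literals, called its {\em center};
\item {\em marks} $j_1\in I_1,\ldots,j_k\in I_k$;
\item for each {\em slot} $l\in\{1,\ldots,k\}$, a probe for the sequence $\Lambda_l$ obtained by deleting the $j_l$-th literal from the center, whose point is the point of the deleted literal.
\end{itemize}
The sequence $\Lambda_l$ and the view of this probe determine a player, the {\em member} in slot $l$. Let $(\alpha,\beta)$ be the pair in her probe, and let $\tau$ be the table of her deleted literal. Her label $\sigma$ {\em claims} the clique if
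\begin{center}
$\tau(\sigma(\alpha,\beta))=1$, and the asserted string has fewer than $a$ ones at the positions $j_1,\ldots,j_{l-1}$.
\end{center}

An {\em incidence} of a player is a clique together with a slot that she occupies. To sample one uniformly, choose $l$, the marks, $(\alpha,\beta)$, and $\tau$ uniformly. Insert $(V(\alpha,\beta),\tau)$ into her sequence at position $j_l$, and choose the other $k-1$ probes uniformly and independently. All players have the same number $n_0$ of incidences. Each clique is a resource with latency $Wf(x)/n_0$, and it belongs to the labels that claim it. A label thus pays at most $Wf(k)$ for its cliques.

\paragraph{Channels.}
A {\em channel} has $\kappa$ index gates, $N$ input gates, $N$ output gates, and layers of scales $1,2,4,\ldots$ up to a {\em top} layer. Each label of a player $u$ in a layer of scale $W$ uses two sensors of scale $W$.

The first is the label's own {\em ban sensor}. It watches the on-strategies of a {\em ban gate}, which a circuit computes from the index $z$. This gate has value $1$ exactly when the label is not valid for $z$. Corresponding labels in the layers of a channel share their ban gate.

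The second is the {\em seed sensor} of $u$, which is common to all her labels. In the first layer it watches the on-strategies of a {\em seed gate}, which a circuit computes from the index and the input. On $(z,x_z)$, this gate has value $1$ exactly when the true values of the literals of $u$ form a seed string. In any later layer, the sensor watches the players of the previous layer whose target is the sequence of points of $u$. A label of such a player signals if the tables of $u$ map its values at the target nodes to a seed string.

The $i$-th output gate watches the players of the top layer whose first target point is the point that holds the $i$-th bit of $x_z$. All their strategies signal, except the labels with value $1$ at the first target node.

\paragraph{The counter.}
The game has $\kappa$ channels and gates $b_1,\ldots,b_\kappa$. Channel $\ell$ receives the index $z_\ell$ with binary expansion $b_1\cdots b_{\ell-1}10\cdots0$. We make $2N+1$ copies of its output word by purification. For each copy $j$, a gate $v_j$ tests whether the verifier accepts the copy with index $z_\ell$. We let $b_\ell$ be the AND of all $v_j$. For $1\le i\le N$ and $c\in\{0,1\}$, the gate $U_\ell(i,c)$ is the monotone majority, over $j$, of the values ``$v_j$ AND bit $i$ of copy $j$ equals $c$''.

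A selector produces the word $(U_\ell(i,1))_{i\le N}$ for the last $\ell$ with $b_\ell=1$, or $x_0$ if there is no such $\ell$. It is an OR of ANDs with selection bits computed from $b=b_1\cdots b_\kappa$. So the words that are not selected have no effect when $b$ is pure. From $b$ and the selected word, a circuit computes the successor word $x'$. Input $i$ of channel $\ell$ is
\begin{equation}\label{eq:feed}
U_\ell(i,1)\ \vee\ \big(x'_i\wedge\neg U_\ell(i,0)\big).
\end{equation}

\paragraph{Scales and size.}
List all gates and the $\kappa$ top layers so that each gate comes after everything it watches and each top layer comes after its ban gates. This is possible because $z_\ell$ depends only on earlier channels. The number $g$ of gates does not depend on the number of layers. Let $\Gamma$ be the least power of two that is at least $4K\Theta g$. The last item of the list has scale $\Gamma$, and each earlier item has $\Gamma$ times the scale of its successor. This determines the number of layers in each channel.

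By Claim \ref{claim:sensor}, the members of gates and top layers pay at most their own scale for signalling. Here we use that the scales of the layers of a channel sum to less than twice the top scale. Now consider a player in another layer, of scale $W$. Let $A$ be the set of players of her layer who share her target. She is watched by exactly $|A|$ seed sensors, and each of her labels signals to at most $\delta|A|$ of them. So she pays at most $2\delta\Theta W\le W$.

A layer has $|\F|^{O(M)}$ players and cliques, and each player has $|\F|^{O(D^2)}$ strategies. The number of gates, the number of layers, the sizes of the sensors, and the bit lengths of the coefficients are therefore $2^{(\log L)^{O(1)}}$. The game can be written down within this time. The cost of a private resource is realized by a multiple of $f$, so all latencies have the required form.

\subsection{Proof of correctness}

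Fix an equilibrium, and consider a channel whose index gates are pure with value $z$. The {\em true string} of a player in one of its layers is the sequence of true values of her literals. She is {\em regular} if this string is balanced, a {\em seed} if it is a seed string, and {\em void} if it contains $*$. She is {\em right} if she is regular and plays the true label.

\begin{lemma}\label{lem:layer}
Suppose that in some layer the seed sensors of all seeds are loud and all other seed sensors are quiet. Then, for every target, all but a fraction $1/K$ of the players of the layer with this target are right.
\end{lemma}

\begin{proof}
Let $W$ be the scale of the layer. Every player has a valid label that asserts the all-zero string. Indeed, we may add to the true label a polynomial in $\alpha$ of degree less than $s+q$ that vanishes at the test nodes and takes suitable values at the own nodes. If the player is not a seed, this label costs at most $(f(k)+3)W\le RW$. Retiring costs between $R^2W$ and $(R^2+1)W$, and a label with a loud sensor costs at least $R^4W$. Hence all seeds retire, and all other players play valid labels.

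\smallskip\noindent{\em Step 1: void players behave randomly.}
Fix a sequence $\Lambda$ whose true string contains $*$, and fix a balanced string $v$. The labels played by the players with sequence $\Lambda$ are valid and are not true labels. For a point $w$ and $c\in\F$, let $m_w(c)$ be the probability, over the probes with point $w$, that the label played asserts $v$ and has $\sigma(\alpha,\beta)=c$. Lemma \ref{lem:sound}, applied to a function $\varphi$ for which $\varphi(w)$ maximizes $m_w$, gives $\E_w\max_cm_w(c)\le4\eta$.

By \eqref{eq:hash}, for a uniform table the sum $\sum_{c:\tau(c)=1}m_w(c)$ has mean $p\sum_cm_w(c)$ and variance at most $\max_cm_w(c)$. Call $(w,\tau)$ {\em biased} for $\Lambda$ if, for some $v$, this sum differs from its mean by more than $\eta^{1/3}$. By Chebyshev's inequality, a uniform literal is biased with probability at most $2^s\cdot4\eta^{1/3}=o(1)$.

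\smallskip\noindent{\em Step 2: the induction.}
We treat the balanced strings $v$ in decreasing lexicographic order and prove the following statement. For every target, the players who have true string $v$ and are not right form a fraction $o(1)$ of the players with this target. There are at most $2^s$ steps, a number independent of $\eta$.

Fix $v$ and a target. Call an incidence of a player $u$ {\em spoiled} if at least one of the following holds:
\begin{enumerate}
\item[(i)] two slots hold the same player;
\item[(ii)] another member is regular, has a true string larger than $v$, and is not right;
\item[(iii)] another member is void, and her deleted literal is biased for her sequence.
\end{enumerate}
Choose $u$ uniformly among all players with the given target, and then choose a uniform incidence of $u$. The center is uniform, and each other member is a uniform player of the layer. The directions $y$ of the other members are uniform, independent of each other, and independent of $u$. So (i) has probability $o(1)$. The same holds for (ii) by induction and for (iii) by Step 1.

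By Markov's inequality, all but a fraction $o(1)$ of the players with this target have only a fraction $o(1)$ of spoiled incidences. Let $u$ be such a player, with true string $v$. We show that she is right.

\smallskip\noindent{\em Step 3: the true label is cheap.}
Consider an unspoiled incidence, in slot $l$, that the true label of $u$ claims. The true values $c_1,\ldots,c_{s+1}$ of the center are then binary. Call a slot $l'$ {\em entitled} if $c_{j_{l'}}=1$ and fewer than $a$ earlier marks have value $1$. At most $a$ slots are entitled, and $l$ is one of them. We claim that the member in any slot $l'$ that is not entitled has a true string larger than $v$.

If $l'<l$, then $c_{j_{l'}}=0$. Let $i$ be the first position after $j_{l'}$ with $c_i=1$, so that $i\le j_l$. If $l'>l$, then at least $t$ positions lie strictly between $j_l$ and $j_{l'}$, and one of them has value $0$ because $v$ is balanced. In this case let $i$ be the first position after $j_l$ with $c_i=0$, so that $i<j_{l'}$. In both cases the two true strings agree before position $i-1$. At this position $v$ has a $0$ and the other string has a $1$, which proves the claim.

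Such a member is therefore a retired seed or, as (ii) fails, a right player. In neither case does she use the clique. So its load would be at most $a$ if $u$ played the true label. Including the sensors and signalling, the true label costs at most
\[
\big(f(a)+o(1)f(k)+3\big)W\le5f(a)W .
\]

\smallskip\noindent{\em Step 4: every other label is expensive.}
Suppose that $u$ plays a label $\sigma$ other than the true one, and sample an incidence of $u$. With probability $1/k$ she is in slot $1$. The polynomials $\sigma$ and $\pi_z\circ V$ differ at all but a fraction $o(1)$ of the pairs $(\alpha,\beta)$. By \eqref{eq:hash}, with conditional probability at least $\gamma/3$ her deleted literal satisfies $\tau(\sigma(\alpha,\beta))=1$ and has true value $*$. In this event she claims the clique and all other members are void. Fix such a center and $j_1$. The remaining marks are still uniform and independent.

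For $l\ge2$, let $e_l$ be the probability, over the probe in slot $l$, that the member asserts at least $a$ ones at $j_1,\ldots,j_{l-1}$. The distribution of her asserted string depends only on the center and $j_l$. For any balanced string, the entries at $j_2,\ldots,j_{l-1}$ are independent, and their expected sum is at most $k/2+1$. The entry at $j_1$ adds at most $1$. By Hoeffding's inequality, the expectation of $e_l$ over the marks is at most $e^{-2(J-2)^2/k}\le k^{-4}$. So, with probability at least $1/2$, we have $e_l\le1/k$ for all $l\ge2$.

Suppose that this happens and that (iii), which depends only on the center and the marks, does not. The other $k-1$ probes are independent. By the definition of bias, each yields a claim with probability at least $p(1-1/k)-2^s\eta^{1/3}\ge\frac12-\frac1k$. By Stirling's formula, at least $a+J=k/2+2J$ of them yield a claim with probability at least
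\[
\binom{k-1}{k/2+2J}\Big(\frac12-\frac1k\Big)^{k-1}\ge k^{-34},
\]
provided that $k$ is large. Discarding the spoiled incidences loses only $o(1)$. Hence $u$ uses a clique with distinct members and load at least $a+J$ in a fraction at least
\[
\frac1k\cdot\frac\gamma3\cdot\frac12\cdot k^{-34}-o(1)\ge k^{-49}
\]
of her incidences. By Claim \ref{claim:k}, she pays at least $kf(a)W>5\rho f(a)W$. Step 3 then gives her a $\rho$-move, a contradiction. This completes the induction.

For each target, the void players form a fraction at most $s\gamma\le4k^{-5}$, and the seeds form a fraction at most $\delta$. The players who are not right thus form a fraction at most $4k^{-5}+\delta+o(1)\le1/K$.
\end{proof}

\begin{lemma}\label{lem:channel}
If the index of a channel is pure with value $z$ and its input is pure with value $x_z$, then its output is pure with value $x_z$.
\end{lemma}

\begin{proof}
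The seed gates ensure the hypothesis of Lemma \ref{lem:layer} in the first layer. A right player signals to a seed sensor that watches her exactly when its listener is a seed. So the conclusion of the lemma for one layer implies its hypothesis for the next. In the top layer, a right player who is watched by output gate $i$ signals exactly when bit $i$ of $x_z$ is $0$. The sensors of this gate are therefore loud if the bit is $0$ and quiet if it is $1$.
\end{proof}

We can now prove Theorem \ref{thm:hard}. Suppose that $z_\ell$ is pure, and write $x=x_{z_\ell}$. At least $N+1$ of the $2N+1$ copies of the output of channel $\ell$ are entirely pure, and the verifier accepts no word other than $x$. This has two consequences.
\begin{enumerate}
\item[(A)] $U_\ell(i,1-x_i)=0$ for all $i$.
\item[(B)] If $b_\ell$ does not have value $0$, then all pure copies are accepted, so $U_\ell(i,x_i)=1$ for all $i$.
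\end{enumerate}

Suppose that some $b_\ell$ is impure, and take the first such $\ell$. Then $z_\ell$ is pure. By (A), (B), and \eqref{eq:feed}, the input of channel $\ell$ is pure with value $x_{z_\ell}$, regardless of $x'$. By Lemma \ref{lem:channel}, so is the output. This gives $b_\ell=1$, a contradiction. Hence $b$ is pure, and by (A) and (B) the selected word is $x_b$.

Suppose that $b$ contains a zero, and let $\ell$ be the position of the last one. Then $z_\ell=b+1$, so $x'$ is pure with value $x_{z_\ell}$. By (A) and \eqref{eq:feed}, the input of channel $\ell$ is again pure with value $x_{z_\ell}$. As before, this gives $b_\ell=1$, a contradiction.

Thus $b=2^\kappa-1$ in every equilibrium, and the gates $U_\kappa(i,1)$ spell out the last word of the line. \qed

\end{document}
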